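\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ts}{\Theta^*}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Price of Strong Preferences in Individualized Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative ranking, a rank $r$ matrix of user scores is estimated from $n$ pairwise comparisons. For $d$ users, $d$ items and scores bounded by $\alpha$, Lu and Negahban showed that nuclear norm regularization has squared error $O(e^{4\alpha}rd\log d/n)$. We determine how far this bound can be improved. For their estimator it cannot: we give an example that attains it up to a universal constant. Other estimators do exponentially better. Up to powers of $\alpha$ and one logarithm, the minimax rate is
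\[
(e^{2\alpha}+re^{\alpha})\,d/n
\]
on a range of parameters that contains every case in which their bound is informative. The inverse of the worst curvature of the likelihood is therefore paid only once per user, and only its square root multiplies the rank. The lower bound comes from two different kinds of user. The matching estimator needs no assumption on singular values or singular vectors, but it does not run in polynomial time.
\end{abstract}

\section{Introduction}
A recommender system often sees which of two items a user chose, and nothing about how much she liked either one. Collaborative ranking pools such choices across users in order to estimate a separate score vector for each of them. Lu and Negahban~\cite{LN} analyzed this problem under a Bradley-Terry-Luce (BTL) model with a low-rank score matrix. They concluded that comparisons are about as useful as numerical ratings, with one exception. Their error bound contains the factor $1/\psi(2\alpha)\asymp e^{2\alpha}$, where $\alpha$ bounds the scores and $\psi$ is the logistic density. In the squared error, and hence in the sample size, this factor becomes $e^{4\alpha}$. It exceeds $10^5$ already at $\alpha=3$.

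They argued that some such factor is unavoidable, since the log-odds of a very biased coin are hard to estimate. That analogy suggests a cost of $e^{2\alpha}$ observations for each of the $rd$ parameters. However, a user's comparisons cannot all be very biased. If she places half of the items at $\alpha$ and half at $-\alpha$, then comparisons inside each half are fair, and only the gap between the halves is hard to measure. We will show that this observation governs the minimax rate, and that the nuclear norm estimator fails to exploit it.

\paragraph{Past Work}
Oh, Thekumparampil and Xu~\cite{OTX} and Negahban et al.~\cite{NOTX} extended the analysis of~\cite{LN} to other forms of ordinal data. Their lower bounds show that nuclear norm regularization is optimal up to logarithms for fixed $\alpha$, but these bounds do not grow exponentially with $\alpha$. For rankings of several items, the authors of~\cite{OTX} suggest that the exponential factor in the upper bound is an artifact of the proof, and they leave its improvement open. Park et al.~\cite{Park} study prediction error, which is a different question from parameter recovery. Later work on low-rank comparison models treats projected gradient methods~\cite{DZC} and uncertainty quantification~\cite{FKZ,LSS}.

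The closest work on curvature is that of Lee et al.~\cite{Lee}, on generalized low-rank trace regression. Given a sufficiently accurate initial estimate, their squared error involves only the first power of the inverse Fisher information. Their upper and lower bounds match up to the condition number of the information matrix. In the present model that number can be of order $e^{2\alpha}$, which corresponds to the whole interval between $rd/n$ and $e^{2\alpha}rd/n$.

For a single ranking, Shah et al.~\cite{Shah} give minimax rates at fixed dynamic range. Bong and Rinaldo~\cite{BR} bound the error through the spectrum of the Fisher information, and Gao, Shen and Zhang~\cite{GSZ} express the local minimax risk through its diagonal. Our hard instances are guided by this point of view. For the quadratic loss, Koltchinskii, Lounici and Tsybakov~\cite{KLT} prove lower bounds on the error of a nuclear norm estimator itself.

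\paragraph{Our contributions}
We prove that every estimator pays $e^{2\alpha}$ per user and $e^{\alpha}$ per parameter, up to powers of $\alpha$. We then construct an estimator that pays no more. Finally, we show that the bound of~\cite{LN} is exact for the estimator of that paper, including the factor $e^{4\alpha}$ and the logarithm. When $r\ge e^\alpha$, the optimal exponential factor is thus the fourth root of the one incurred by nuclear norm regularization.

Section~\ref{sec:model} describes the model and Section~\ref{sec:est} the estimators. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\paragraph{Notation:}
We write $\ip AB$ for the trace inner product, and $\fro A$, $\op A$, $\nuc A$, $\|A\|_\infty$ for the Frobenius, operator, nuclear and entrywise maximum norms. For $A\in\mathbb R^{d_1\times d_2}$ we put $\bar A=\sqrt{d_1d_2}\,A$. For $J\subseteq[d_2]$, the matrix $A_J$ is $A$ with the columns outside $J$ set to zero. Let $\sigma(x)=1/(1+e^{-x})$ and $\psi=\sigma'$, so that $e^{-|x|}/4\le\psi(x)\le e^{-|x|}$. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $d_1,d_2\ge2$, $d=(d_1+d_2)/2$ and $\alpha\ge3$.

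\section{Problem Statement and Model}\label{sec:model}
\subsection{Data and Observation Model}
We use the model and normalization of~\cite{LN}. A query consists of a user $k\in[d_1]$ and two items $l,j\in[d_2]$, all three independent and uniform. It is encoded by $X=\sqrt{d_1d_2}\,e_k(e_l-e_j)^T$, and we abbreviate
\[
A(X)=\ip AX=\bar A_{kl}-\bar A_{kj}.
\]
Given $X$, the answer $y\in\{0,1\}$ equals one with probability $\sigma(\Ts(X))$. We observe $n$ independent pairs $(X_i,y_i)$. Define
\[
\Omega=\{A:\ \|\bar A\|_\infty\le\alpha,\ A\one=0\},\qquad
\F=\{A\in\Omega:\ \rank A\le r,\ \fro A\le1\}.
\]
The quantity of interest is the minimax risk
\[
\mathfrak M=\inf_{\Th}\sup_{\Ts\in\F}\E\fro{\Th-\Ts}^2 .
\]
Direct computation gives
\begin{equation}\label{eq:design}
\E A(X)^2\le2\fro A^2,\qquad \op X\le\sqrt{2d_1d_2}\le\sqrt2\,d,\qquad
\max\{\op{\E XX^T},\op{\E X^TX}\}\le4d,
\end{equation}
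with equality in the first bound when $A\one=0$.

\paragraph{Discussion of assumptions:}
The class $\F$ is the exactly low-rank case of the class in~\cite{LN}. It imposes no incoherence of singular vectors and no lower bound on singular values. The zero estimator has squared error at most one, so only error bounds below one are informative.

\section{Estimation Procedure}\label{sec:est}
The estimator of~\cite{LN} is
\begin{equation}\label{eq:nuc}
\Th_\lambda\in\argmin_{A\in\Omega}\ \Loss(A)+\lambda\nuc A,\qquad
\Loss(A)=\frac1n\sum_{i=1}^n\Big[\log\big(1+e^{A(X_i)}\big)-y_iA(X_i)\Big].
\end{equation}
Let $\lambda_0=32\sqrt{d\log d/n}$. For $\Ts\in\F$ and $n<d^2\log d$, Theorem~1 of that paper states that with high probability
\begin{equation}\label{eq:LN}
\fro{\Th_{\lambda_0}-\Ts}^2\le Ce^{4\alpha}\,\frac{rd\log d}{n}.
\end{equation}

We now describe a different estimator. Comparisons between items of similar score are informative, so the difficulty lies in placing groups of similar items relative to one another. Each user has only $O(\alpha)$ such groups. We can therefore afford to try all possible placements and to choose among the results with fresh data.

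If $n<10e^{2\alpha}d_1\log d$, output zero. Otherwise take three disjoint samples of size $N=\lfloor n/3\rfloor$, one for each stage below. The universal constants $C_1$ and then $C_2$ are chosen sufficiently large.

\paragraph{Stage 1: a pilot estimate.}
Let $\mathcal N$ be a maximal $\epsilon_0$-separated subset of $\F$ in Frobenius norm, where $\epsilon_0=e^{-\alpha}\sqrt{rd/N}$. Let $\Tt$ maximize the likelihood of the first sample over $\mathcal N$. We measure its accuracy in the Hellinger distance $h$, given by
\[
h^2(A,B)=\E\sum_{s=\pm1}\Big(\sqrt{\sigma(sA(X))}-\sqrt{\sigma(sB(X))}\Big)^2,
\]
and we put $\epsilon^2=C_1\alpha rd/N$.

\paragraph{Stage 2: a list of candidates.}
Set
\begin{gather*}
K=\lceil2\alpha\rceil,\quad T=\lceil30\alpha^2\rceil,\quad Q=8\alpha KT,\quad m=\lfloor N/T\rfloor,\quad L=\log(8Td^3),\\
p=\sqrt{dL/(Qm)},\quad \tau=C_2Qp,\quad \eta=\tau\sqrt r,\quad \rho=61\alpha\eta .
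\end{gather*}
Here $m\ge1$, and
\begin{equation}\label{eq:rho}
\frac{rd\log d}{N}\le\rho^2\le C\alpha^9\,\frac{rd\log d}{N}.
\end{equation}
Take $T$ disjoint batches of size $m$ from the second sample. Partition $[-\alpha,\alpha]$ into $K$ intervals of length at most one.

A \emph{state} is a pair $(A,J)$ with $J\subseteq[d_2]$, $A=A_J$ and $\|\bar A\|_\infty\le\alpha$. In a given state, the \emph{bins} of user $k$ are obtained by grouping the items $j\in J$ according to the interval that contains $\bar A_{kj}$. Let $\mu_{kj}d_2$ be the size of the bin containing $j$. A bin is \emph{large} if its size is at least $pd_2$, and \emph{small} otherwise. Put $\omega(X)=1/\mu_{kl}$ if $l$ and $j$ lie in the same large bin of user $k$, and $\omega(X)=0$ otherwise. Given a batch, define
\[
J'=\Big\{j\in J:\ \frac1{d_1}\sum_{k}\frac1{\mu_{kj}}\le Q\Big\},\qquad
\widehat F=\frac1m\sum_{i\in\text{batch}}\omega(X_i)\big(y_i-\sigma(A(X_i))\big)X_i .
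\]
Let $\mathcal V$ be the space of matrices in which each row is constant on each of its large bins and zero elsewhere. Its dimension is at most $Kd_1$. Fix an $\eta$-net of the Frobenius ball of radius $2e^{2\alpha}\eta$ in $\mathcal V$ with at most $(1+4e^{2\alpha})^{Kd_1}$ points. The \emph{children} of $(A,J)$ are the states
\begin{equation}\label{eq:child}
\Big(\clip\mathcal S_\tau\big((A+\widehat F+V)_{J'}\big),\ J'\Big),\qquad V\text{ in the net}.
\end{equation}
Here $\mathcal S_\tau$ soft-thresholds the singular values at $\tau$, as in~\cite{CCS}, and $\clip$ truncates the entries at $\pm\alpha/\sqrt{d_1d_2}$.

Start from $(\Tt,[d_2])$ and use batch $t$ to produce generation $t$. The \emph{list} $\{(A_a,J_a)\}_a$ is generation $T$. It has at most $\exp(C\alpha^4d_1)$ members, a bound that does not involve $r$.

\paragraph{Stage 3: selection.}
To each member of the list attach the compact set
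\[
\mathcal C_a=\{B\in\F:\ h(B,\Tt)\le\epsilon,\ \fro{B_{J_a}-A_a}\le\rho\}.
\]
Discard the empty sets, and fix a point $B_a$ in each remaining one without using the third sample. If none remains, output zero. On the third sample define
\[
\mathcal E_J(B)=\frac1N\sum_i\one\{l_i,j_i\in J\}\,e^{-(2y_i-1)B(X_i)/2},\qquad
S(a,b)=\min_{\mathcal C_a}\mathcal E_{J_a\cap J_b}-\min_{\mathcal C_b}\mathcal E_{J_a\cap J_b}.
\]
Choose $\hat a$ to minimize $\max_bS(a,b)$, and output $\Th=B_{\hat a}$.

The loss $\mathcal E_J$ is the exponential loss from boosting~\cite{FHT}. We use it because its derivative has constant variance while its expected curvature is at least $ce^{-\alpha}$. Selection through pairwise tests goes back to Le Cam~\cite{LeCam} and Birg\'e~\cite{Birge}.

\section{Main Results}\label{sec:main}
We begin with the limits that apply to every estimator.

\begin{theorem}\label{thm:lower}
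(a) If $d_1\ge\alpha^2$ and $d_2\ge\alpha$, then
\[
\mathfrak M\ge\frac c{\alpha^2}\min\Big\{1,\ \frac{e^{2\alpha}d_1}n\Big\}.
\]
(b) If $r\ge2$ and $d_2\ge2re^\alpha$, then
\[
\mathfrak M\ge c\min\Big\{\frac{e^\alpha rd_1}n,\ \sqrt{\frac{rd_1}n},\ \frac1{\alpha^2}\Big\}.
\]
\end{theorem}

Part (a) uses polarized users, who split the items into two distant halves. Part (b) uses users with a small set of favorites, which in the main regime is a fraction $e^{-\alpha}$ of the items. A favorite is rarely compared with another favorite and almost always beats everything else. All $r-1$ directions of variation among the favorites are therefore hard to see. The next result shows that no arrangement of scores is much worse than these two.

\begin{theorem}\label{thm:upper}
For all $n,r,d_1,d_2$ and every $\Ts\in\F$, the three-stage estimator satisfies
\[
\fro{\Th-\Ts}^2\le C\alpha^{11}\,\frac{(e^{2\alpha}d_1+e^\alpha rd)\log d}{n}
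\]
with probability at least $1-d^{-2}$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $d_1\ge d_2\ge2re^\alpha$ and $n\le d^3$, and that either $r\le e^\alpha$ or $n\ge e^{2\alpha}rd_1$. Then
\[
c\alpha^{-2}\,\mathcal R\le\mathfrak M\le C\alpha^{11}(\log d)\,\mathcal R,\qquad\text{where}\quad
\mathcal R=\min\Big\{1,\ \frac{(e^{2\alpha}+re^\alpha)d}{n}\Big\}.
\]
\end{corollary}

Indeed, if $r\le e^\alpha$, the lower bound follows from Theorem~\ref{thm:lower}(a). Otherwise the minimum in (b) is its first term, and we average the two bounds. The upper bound follows from Theorem~\ref{thm:upper}, whose exceptional event contributes at most $4d^{-2}\le4d/n$, together with $\mathfrak M\le1$.

For square matrices, the bound~\eqref{eq:LN} is informative only when $e^{4\alpha}rd\log d\le n<d^2\log d$. All hypotheses of Corollary~\ref{cor} hold in that range. The corollary also shows that, up to the factors displayed, a matrix of rank $e^\alpha$ is no harder to estimate than a matrix of rank one.

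Our last result shows that the gap between~\eqref{eq:LN} and Corollary~\ref{cor} is due to the estimator~\eqref{eq:nuc} and cannot be removed by a better analysis.

\begin{theorem}\label{thm:nuc}
Suppose that $d_1\ge\alpha^2r$, that $d_2$ is divisible by a power of two larger than $r$, and that $n\ge d\log d$. There is a matrix $\Ts\in\F$ for which the following holds with probability at least $0.9$. For every $\lambda\ge\lambda_0$, every solution of~\eqref{eq:nuc} satisfies
\[
\fro{\Th_\lambda-\Ts}^2\ge c\min\{\alpha^{-2},\ e^{4\alpha}r\lambda^2\}
\ge c\min\Big\{\alpha^{-2},\ e^{4\alpha}\frac{rd\log d}n\Big\}.
\]
This remains true if the entrywise constraint in~\eqref{eq:nuc} is relaxed or removed.
\end{theorem}

For example, take $d_1=d_2=d$ and $r=e^\alpha=d^{1/4}$, and ask for squared error $o(\alpha^{-2})$. Up to logarithms, $d^{3/2}$ comparisons are necessary and sufficient. The estimator~\eqref{eq:nuc} with $\lambda\ge\lambda_0$ needs at least $d^{9/4}$, which is more than the number of entries of the matrix.

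\section{Proof of Main Results}\label{sec:proofs}
We prove the three theorems first and the supporting lemmas afterwards. The concentration inequalities that we use are stated in Section~\ref{sec:conc}.

\subsection{Proof of Theorem~\ref{thm:lower}}
We use Assouad's lemma~\cite[Theorem 2.12]{Tsy} in the following form. Suppose that $\F$ contains matrices $\Theta^z$, $z\in\{0,1\}^\ell$, such that $\fro{\Theta^z-\Theta^{z'}}^2$ is $a$ times the Hamming distance between $z$ and $z'$. If the laws of the data at neighboring $z,z'$ have Kullback-Leibler divergence at most $1/2$, then $\mathfrak M\ge c\ell a$. By Taylor's theorem, the divergence between Bernoulli laws with log-odds $x$ and $x'$ is at most $\frac12(x-x')^2\max_{[x,x']}\psi$.

\paragraph{Part (a).}
Let $v\in\mathbb R^{d_2}$ equal $1$ on $\lfloor d_2/2\rfloor$ items and $-\lfloor d_2/2\rfloor/\lceil d_2/2\rceil$ on the others. It has mean zero and mean square in $[1/2,1]$. Its two values differ by an amount in $[2-2/d_2,2]$. Put $\ell=\lfloor d_1/\alpha^2\rfloor$ and let $0<\delta\le1$. Let row $k$ of $\bar\Theta^z$ be $(\alpha-\delta z_k)v$ for $k\le\ell$, and zero otherwise. Then $\Theta^z\in\F$ and $a\ge\delta^2/(2d_1)$.

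Changing $z_k$ affects only the comparisons of user $k$ between the two halves. Their log-odds have magnitude at least $(\alpha-1)(2-2/\alpha)\ge2\alpha-4$ and change by at most $2\delta$. The divergence is therefore at most $Cn\delta^2e^{-2\alpha}/d_1$. Taking $\delta^2=c\min\{1,e^{2\alpha}d_1/n\}$ proves (a).

\paragraph{Part (b).}
Put
\[
\pi_0=\min\Big\{\max\big\{e^{-\alpha},\sqrt{rd_1/n}\big\},\ \frac1{2\alpha^2}\Big\}.
\]
Since $\alpha\ge3$, we have $\pi_0\ge e^{-\alpha}$, and so $u=\lfloor\pi_0d_2/(2r-2)\rfloor\ge1$. Choose $r-1$ disjoint blocks of $2u$ items each, and call these items favorites. They form a fraction $\pi\in[\pi_0/2,\pi_0]$ of all items. Let $v_g$ equal $+1$ on half of block $g$, $-1$ on its other half, and zero elsewhere. Let $v_0$ equal $\alpha-1$ on the favorites and $-(\alpha-1)\pi/(1-\pi)$ elsewhere. For $z\in\{0,1\}^{d_1\times(r-1)}$ and $0<\delta\le1$, let row $k$ of $\bar\Theta^z$ be
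\[
v_0+\delta\sum_{g=1}^{r-1}z_{kg}v_g .
\]
Each row has mean zero, entries bounded by $\alpha$, and mean square at most $\pi\alpha^2/(1-\pi)\le1$. Hence $\Theta^z\in\F$. Moreover $\ell a=\pi\delta^2$.

Changing $z_{kg}$ affects only the queries to user $k$ that contain an item of block $g$, and it changes their log-odds by at most $2\delta$. The other item is a favorite with probability $\pi$. If it is not, the log-odds have magnitude at least $\alpha-2$. The divergence is thus at most
\[
C\,\frac n{d_1}\cdot\frac{\pi}{r-1}\,(\pi+e^{-\alpha})\,\delta^2\le C\,\frac{n\pi_0^2\delta^2}{rd_1}.
\]
Taking $\delta^2=c\min\{1,rd_1/(n\pi_0^2)\}$ gives $\mathfrak M\ge c\min\{\pi_0,rd_1/(n\pi_0)\}$. The three possible values of $\pi_0$ give the three terms in (b). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
If $n<10e^{2\alpha}d_1\log d$, the claimed bound exceeds one and there is nothing to prove. We therefore assume the contrary, so that $N\ge e^{2\alpha}d_1\log d$. We need one lemma for each stage.

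\begin{lemma}\label{lem:pilot}
For all $A,B\in\Omega$,
\begin{equation}\label{eq:hell}
h^2(A,B)\ge c\alpha^{-2}\,\E\big[\psi(A(X))\,(B-A)(X)^2\big],\qquad
\fro{B-A}\le C\alpha e^\alpha h(A,B).
\end{equation}
Moreover, $h(\Tt,\Ts)\le\epsilon$ with probability at least $1-1/(4d^2)$.
\end{lemma}

\begin{lemma}\label{lem:list}
Every member of the list has $|J_a|\ge(1-\frac1{8\alpha})d_2$. Condition on a first sample for which $h(\Tt,\Ts)\le\epsilon$. Then, with probability at least $1-1/(4d^2)$, there is an index $a^*$ with $\Ts\in\mathcal C_{a^*}$.
\end{lemma}

For $J\subseteq[d_2]$ define $q_J(D)=\E[\one\{l,j\in J\}D(X)^2]$.

\begin{lemma}\label{lem:select}
Condition on the first two samples and fix an index $a^*$ with $\Ts\in\mathcal C_{a^*}$. With probability at least $1-1/(4d^2)$, every remaining index $b$ satisfies, with $J=J_{a^*}\cap J_b$,
\[
\min_{\mathcal C_b}\mathcal E_J-\mathcal E_J(\Ts)\ge\frac{e^{-\alpha}}{32\alpha}\,q_J(B_b-\Ts)-\zeta,
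\qquad \zeta=C\Big(\rho^2+\frac{\alpha^5e^\alpha d_1\log d}N\Big).
\]
\end{lemma}

A fourth, deterministic lemma recovers the items that Stage 2 discards.

\begin{lemma}\label{lem:extend}
If $A,B\in\Omega$ and $|J|\ge(1-\frac1{4\alpha})d_2$, then
\[
\fro{B-A}^2\le C\alpha^3e^\alpha h^2(A,B)+8\alpha\,q_J(B-A).
\]
\end{lemma}

Suppose that the events of the first three lemmas all occur. Since $\Ts\in\mathcal C_{a^*}$, Lemma~\ref{lem:select} gives, for every $b$,
\begin{equation}\label{eq:tour}
S(b,a^*)\ge\frac{e^{-\alpha}}{32\alpha}\,q_{J_{a^*}\cap J_b}(B_b-\Ts)-\zeta .
\end{equation}
The function $S$ is antisymmetric, so $\max_bS(a^*,b)\le\zeta$. By the choice of $\hat a$, it follows that $S(\hat a,a^*)\le\zeta$. Now~\eqref{eq:tour} with $b=\hat a$ yields
\[
q_J(\Th-\Ts)\le64\alpha e^\alpha\zeta,\qquad J=J_{a^*}\cap J_{\hat a}.
\]
We also have $h(\Th,\Ts)\le2\epsilon$ and $|J|\ge(1-\frac1{4\alpha})d_2$. Lemma~\ref{lem:extend} and~\eqref{eq:rho} then give
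\[
\fro{\Th-\Ts}^2\le C\alpha^3e^\alpha\epsilon^2+C\alpha^2e^\alpha\zeta
\le C\,\frac{(\alpha^{11}e^\alpha rd+\alpha^7e^{2\alpha}d_1)\log d}n ,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:nuc}}
The penalty pulls the two halves of a polarized user together with a force of order $\lambda$. We will show that the likelihood resists only with curvature of order $e^{-2\alpha}$.

By repeating the columns of a Sylvester-Hadamard matrix, we obtain $r$ orthogonal vectors in $\{\pm1\}^{d_2}$, each with sum zero. Assign each vector to $g=\lfloor d_1/(r\alpha^2)\rfloor$ users, and call these $rg$ users active. The row of $\bar\Theta^*$ for an active user is $\alpha$ times her vector. All other rows are zero. Then $\fro{\Ts}^2=\alpha^2rg/d_1\in[1/2,1]$, so $\Ts\in\F$. Its $r$ nonzero singular values are equal, so $\nuc{\Ts}\ge\sqrt{r/2}$.

\paragraph{Two events.}
Let $G=\nabla\Loss(\Ts)=\frac1n\sum_i(\sigma(\Ts(X_i))-y_i)X_i$. Apply Lemma~\ref{lem:bern} with $v=d$, $M=\sqrt2\,d$ and $t=4\log d$. Since $d\ge5$ and $n\ge d\log d$, with probability at least $0.95$ we have
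\begin{equation}\label{eq:ev1}
\op G\le\lambda_0/4 .
\end{equation}
Next define
\[
\phi(x,u)=\big(\sigma(x)-\sigma(x+u)\big)(x+u).
\]
This function vanishes at $u=0$. It is $2$-Lipschitz in $u$, because $|z|\psi(z)\le1$. Let $c_0\le1/200$ be a small constant, and put
\[
\Psi=\sup_{\nuc R\le2c_0\sqrt r}\Big|\frac1n\sum_i\phi(\Ts(X_i),R(X_i))-\E\phi(\Ts(X),R(X))\Big|.
\]
Let $\varepsilon_i$ be independent uniform signs. Symmetrization, the contraction inequality~\cite[Theorem 4.12]{LT} and Lemma~\ref{lem:bern} give
\[
\E\Psi\le Cc_0\sqrt r\;\E\Big\|\frac1n\sum_i\varepsilon_iX_i\Big\|_{\mathrm{op}}\le Cc_0\lambda_0\sqrt r .
\]
If $c_0$ is small enough, then by Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:ev2}
\Psi\le\lambda_0\sqrt r/4 .
\end{equation}
The rest of the proof is deterministic, given~\eqref{eq:ev1} and~\eqref{eq:ev2}.

\paragraph{The force of the penalty.}
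Fix $\lambda\ge\lambda_0$ and put $\Delta=\Th_\lambda-\Ts$. We may assume that $\fro\Delta\le c_0/\alpha$, since otherwise the claim holds. As in~\cite{NW}, let $\Delta''$ be obtained by projecting $\Delta$ away from both the row space and the column space of $\Ts$. Then $\Delta'=\Delta-\Delta''$ has rank at most $2r$. Optimality and convexity give
\[
0\ge\ip G\Delta+\lambda(\nuc{\Delta''}-\nuc{\Delta'}).
\]
With~\eqref{eq:ev1} this implies $\nuc{\Delta''}\le3\nuc{\Delta'}$, and hence
\[
\nuc\Delta\le4\sqrt{2r}\,\fro\Delta\le2c_0\sqrt r .
\]

Let $\delta_k$ be the root mean square of row $k$ of $\bar\Delta$, so that $\sum_k\delta_k^2=d_1\fro\Delta^2$. Let $\mathcal I$ be the set of active users with $\delta_k\le1$, and let $P$ be the coordinate projection onto these rows. At most $d_1\fro\Delta^2$ active users lie outside $\mathcal I$, so $\fro{(I-P)\Ts}\le c_0$. Therefore
\[
\nuc{(I-P)\Th_\lambda}\le3c_0\sqrt r,\qquad \nuc{\Th_\lambda}\ge(0.7-2c_0)\sqrt r .
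\]
The matrix $(I-P)\Th_\lambda$ is feasible, whatever the radius of the entrywise constraint. So there is a subgradient $Y$ of the nuclear norm at $\Th_\lambda$ with $\ip{\nabla\Loss(\Th_\lambda)+\lambda Y}{P\Th_\lambda}\le0$. Using $\ip Y{\Th_\lambda}=\nuc{\Th_\lambda}$, $\op Y\le1$ and~\eqref{eq:ev1}, we obtain
\[
\ip{G-\nabla\Loss(\Th_\lambda)}{P\Th_\lambda}
\ge\lambda\Big(\frac34\nuc{\Th_\lambda}-\nuc{(I-P)\Th_\lambda}\Big)\ge\frac{\lambda\sqrt r}2 .
\]
The left side equals $\frac1n\sum_i\phi(\Ts(X_i),(P\Delta)(X_i))$. Since $\nuc{P\Delta}\le2c_0\sqrt r$, the bound~\eqref{eq:ev2} gives
\begin{equation}\label{eq:force}
\E_X\,\phi\big(\Ts(X),(P\Delta)(X)\big)\ge\lambda\sqrt r/4 .
\end{equation}

\paragraph{The resistance of the likelihood.}
Only users in $\mathcal I$ contribute to~\eqref{eq:force}. Fix such a user $k$, and let $f$ be row $k$ of $\bar\Delta$. Call an item $j$ an outlier if $|f_j|>5$, and let $\pi$ be the fraction of outliers. We split the average of $\phi$ over the pairs $(l,j)$ into three parts, writing $u=f_l-f_j$.

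\textbf{Case 1:} both items are in the same half. Then $\phi(0,u)=-\frac u2\tanh\frac u2$ is nonpositive, and it is at most $-1$ when $|u|\ge3$. Since $\delta_k\le1$, each half contains at least $d_2/4$ items with $|f_j|\le2$. Pairing these with the outliers, in both orders, shows that this case contributes at most $-\pi/2$.

In the other two cases we may take $x=2\alpha$, because $\phi(-x,-u)=\phi(x,u)$.

\textbf{Case 2:} the items are in different halves and at least one is an outlier. This has probability at most $\pi$. With $z=x+u$, we have $\phi\le0$ for $z\le0$ and $\phi\le z\sigma(-z)\le1/e$ for $z>0$. The contribution is at most $\pi/e$, which Case 1 outweighs.

\textbf{Case 3:} the items are in different halves and neither is an outlier. Then $|u|\le10$, so $|\phi|\le e^{10-2\alpha}(2\alpha+10)|u|$. The contribution is at most $C\alpha e^{-2\alpha}\delta_k$.

We now sum over users, and use~\eqref{eq:force}, the Cauchy-Schwarz inequality and $|\mathcal I|\le d_1/\alpha^2$. This gives
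\[
\frac{\lambda\sqrt r}4\le\frac{C\alpha e^{-2\alpha}}{d_1}\sum_{k\in\mathcal I}\delta_k\le Ce^{-2\alpha}\fro\Delta ,
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}
Let $x=A(X)$ and $x'=B(X)$. By symmetry we may assume that $x\le0$. For $|u-x|\le1$ we have $(\sqrt\sigma)'(u)=\frac12\sqrt{\sigma(u)}\,\sigma(-u)\ge c\sqrt{\psi(x)}$. Since $\sigma$ is increasing and $|x'-x|\le4\alpha$,
\[
\big|\sqrt{\sigma(x')}-\sqrt{\sigma(x)}\big|\ge c\sqrt{\psi(x)}\min\{1,|x'-x|\}\ge c\sqrt{\psi(x)}\,\frac{|x'-x|}{4\alpha}.
\]
This proves the first inequality in~\eqref{eq:hell}. The second follows from $\psi(x)\ge e^{-2\alpha}/4$ and the equality case of~\eqref{eq:design}.

The rest is the usual argument for likelihood over a sieve~\cite{WS}. Let $\Lambda(A)$ be the likelihood ratio of $A$ to $\Ts$ on the first sample. Choose $A_0\in\mathcal N$ within $\epsilon_0$ of $\Ts$. Then
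\[
\E\frac1{\Lambda(A_0)}=\Big(1+\E\frac{(\sigma(\Ts(X))-\sigma(A_0(X)))^2}{\psi(A_0(X))}\Big)^N
\le\exp(Ne^{2\alpha}\epsilon_0^2)=e^{rd}.
\]
So $\Lambda(\Tt)\ge\Lambda(A_0)\ge e^{-4rd}$, except with probability $e^{-3rd}$. For fixed $A$ we have $\E\sqrt{\Lambda(A)}=(1-h^2(A,\Ts)/2)^N$, and therefore
\[
\mathbb P\big(\Lambda(A)\ge e^{-4rd}\big)\le\exp\big(2rd-Nh^2(A,\Ts)/2\big).
\]

For $0<u\le1$, the matrices of rank at most $s$ and unit Frobenius norm have a $u$-net of size at most $(9/u)^{(d_1+d_2+1)s}$~\cite[Lemma 3.1]{CP}. By also discretizing the norm, we see that an $\epsilon_0$-separated set of matrices of rank at most $2r$ and norm at most $x$ has at most $(2+x/\epsilon_0)^{Crd}$ points. Together with~\eqref{eq:hell}, this shows that at most $\exp\{Crd(\alpha+i+\log C_1)\}$ points $A\in\mathcal N$ satisfy $2^i\epsilon<h(A,\Ts)\le2^{i+1}\epsilon$. Hence, for large $C_1$,
\[
\mathbb P\big(h(\Tt,\Ts)>\epsilon\big)\le e^{-3rd}+\sum_{i\ge0}e^{rd[C(\alpha+i+\log C_1)-4^iC_1\alpha/2]}\le2e^{-3rd}.
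\]
This is at most $1/(4d^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:list}}
The sum of $1/\mu_{kj}$ over any one bin is $d_2$. Hence $\sum_{j\in J}\frac1{d_1}\sum_k1/\mu_{kj}\le Kd_2$, and each generation removes at most $Kd_2/Q=d_2/(8\alpha T)$ items. This proves the first claim.

Put $\gamma=1/(15\alpha)$. The main step is the following statement. Fix a state $(A,J)$ whose error $E=\Ts_J-A$ has $\fro E\le2e^{2\alpha}\eta$. Then, with probability at least $1-1/(4Td^2)$ over a fresh batch, some child $(A',J')$ satisfies
\begin{equation}\label{eq:step}
\fro{\Ts_{J'}-A'}\le(1-\gamma)\fro E+4\eta .
\end{equation}
To prove it, decompose $E=E_0+E_1+E_2$ orthogonally. Here $E_0$ is the restriction of $E$ to the small bins and $E_1$ is its projection onto $\mathcal V$. The remainder $E_2$ is supported on the large bins and has mean zero on each of them. Choose $V$ in the net with $\fro{V-E_1}\le\eta$.

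\paragraph{The mean step contracts $E_2$.}
Let $F=\E\widehat F$. It is supported on the large bins. For an item $l$ in a large bin $\mathcal B$ of user $k$,
\[
\bar F_{kl}=\frac2{|\mathcal B|}\sum_{j\in\mathcal B}\Big[\sigma(\bar\Theta^*_{kl}-\bar\Theta^*_{kj})-\sigma(\bar A_{kl}-\bar A_{kj})\Big]
=\frac2{|\mathcal B|}\sum_{j\in\mathcal B}w_{lj}\,(\bar E_{kl}-\bar E_{kj}).
\]
Here $w_{lj}=w_{jl}$ is the average of $\psi$ between the two arguments of $\sigma$. The second argument lies in $[-1,1]$ and the first in $[-2\alpha,2\alpha]$. Thus
\[
\frac\gamma2\le\frac{\psi(2)}{2\alpha+1}\le w_{lj}\le\frac14 .
\]
On $\mathcal B$, therefore, $F$ is obtained from $E$ by a symmetric linear map with quadratic form $f\mapsto|\mathcal B|^{-1}\sum_{l,j}w_{lj}(f_l-f_j)^2$. This map annihilates constants, and its eigenvalues on vectors of mean zero lie in $[\gamma,1/2]$. Summing over the large bins gives
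\begin{equation}\label{eq:contract}
\fro{F-E_2}\le(1-\gamma)\fro{E_2}\le(1-\gamma)\fro E .
\end{equation}

\paragraph{The other terms have small operator norm.}
The matrix $(\bar E_0)_{J'}$ has entries bounded by $2\alpha$. Each row has at most $Kpd_2$ nonzero entries. A nonzero entry has $1/\mu_{kj}>1/p$, so by the definition of $J'$ each column has at most $Qpd_1$ of them. The operator norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. Hence
\[
\op{(E_0)_{J'}}\le2\alpha p\sqrt{KQ}\le Qp .
\]

Next let $W=\omega(X)(y-\sigma(A(X)))X_{J'}$, so that $\op W\le\sqrt2\,d/p$. We have $\E[\omega^2\mid k]\le K$, and so $\op{\E WW^T}\le2Kd_2$. For $l\in J'$ we have $\E[\omega^2\mid l]\le\frac1{d_1}\sum_k1/\mu_{kl}\le Q$. Together with $(e_l-e_j)(e_l-e_j)^T\preceq2(e_le_l^T+e_je_j^T)$, this gives $\op{\E W^TW}\le4Qd_1$. Apply Lemma~\ref{lem:bern} to $W-\E W$, with $v=8Qd$, $M=2\sqrt2\,d/p$ and $t=L$. With probability at least $1-1/(4Td^2)$,
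\[
\op{(\widehat F-F)_{J'}}\le4\sqrt{\frac{QdL}m}+\frac{2dL}{pm}=6Qp .
\]

\paragraph{Thresholding.}
We can write $(A+\widehat F+V)_{J'}=\Ts_{J'}+G+H$, where
\[
G=(\widehat F-F-E_0)_{J'},\qquad H=(F-E_2+V-E_1)_{J'} .
\]
We have shown that $\op G\le7Qp\le\tau$ and $\fro H\le(1-\gamma)\fro E+\eta$. By Weyl's inequality, $\mathcal S_\tau(\Ts_{J'}+G)$ has rank at most $r$. It is within $2\tau$ of $\Ts_{J'}$ in operator norm, and so within $2\tau\sqrt{2r}\le3\eta$ in Frobenius norm. The map $\mathcal S_\tau$ is the proximal map of $\tau\nuc\cdot$, and hence is $1$-Lipschitz in Frobenius norm. Adding $H$ therefore increases the error by at most $\fro H$. Clipping does not increase it. This proves~\eqref{eq:step}.

\paragraph{Iteration.}
By~\eqref{eq:hell}, the initial error is at most $C\alpha e^\alpha\epsilon$, which is at most $e^{2\alpha}\eta$ for large $C_2$. In each generation, follow the child chosen above. The state reached after $t$ steps depends only on $\Ts$, the pilot and the first $t$ batches, so it is independent of batch $t+1$. By induction and a union bound, with probability at least $1-1/(4d^2)$, its error is at most
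\[
(1-\gamma)^te^{2\alpha}\eta+60\alpha\eta\le2e^{2\alpha}\eta\qquad\text{for all }t\le T .
\]
Since $(1-\gamma)^T\le e^{-2\alpha}$, the final error is at most $\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:select}}
Let $t$ be the logarithm of $8d^2$ times the length of the list, so that $t\le C\alpha^4d_1\log d$. It suffices to prove the bound for a fixed $b$ with probability at least $1-2e^{-t}$.

Write $s=2y-1$, $\chi=\one\{l,j\in J\}$ and $Z=e^{-s\Ts(X)/2}$. The identity $\sigma(x)e^{-x/2}=\sigma(-x)e^{x/2}=\sqrt{\psi(x)}$ gives
\begin{equation}\label{eq:Z}
\E[sZ\mid X]=0,\qquad e^{-\alpha}\le\E[Z\mid X]\le1,\qquad \E[Z^2\mid X]=1,\qquad Z\le e^\alpha .
\end{equation}
For $B\in\mathcal C_b$, write $B-\Ts=D+R$, where $D=B_b-\Ts$ is fixed and $R=B-B_b$. By the definition of $\mathcal C_b$ and~\eqref{eq:design},
\begin{equation}\label{eq:R}
\fro{R_J}\le2\rho,\qquad \nuc{R_J}\le2\sqrt{2r}\,\rho,\qquad \E[\chi R(X)^2]\le8\rho^2 .
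\end{equation}
Each of $|D(X)|$, $|R(X)|$ and $|(D+R)(X)|$ is at most $4\alpha$.

Put $\beta=1/(16\alpha)$. We apply the inequality $e^{-u}\ge1-u+u^2/(2+|u|)$ with $u=s(D+R)(X)/2$, expand the square, and drop the nonnegative term in $R(X)^2$. The result is
\begin{equation}\label{eq:lin}
\chi\big(e^{-sB(X)/2}-Z\big)\ge U+\xi R(X),
\end{equation}
where
\[
U=\chi Z\Big(\beta D(X)^2-\frac{sD(X)}2\Big),\qquad \xi=\chi Z\Big(2\beta D(X)-\frac s2\Big).
\]
Neither $U$ nor $\xi$ depends on $B$. They satisfy $|U|\le\chi Z|D(X)|$ and $|\xi|\le\chi Z$. Let $\nu=\E[\chi ZD(X)^2]$. By~\eqref{eq:Z}, $\nu\ge e^{-\alpha}q_J(D)$. We bound the sample average of~\eqref{eq:lin} in three parts.

First, $\E U=\beta\nu$, $\E U^2\le q_J(D)\le e^\alpha\nu$ and $|U|\le4\alpha e^\alpha$. By the scalar Bernstein inequality, with probability at least $1-e^{-t}$,
\[
\frac1N\sum_iU_i\ge\beta\nu-\sqrt{\frac{2e^\alpha\nu t}N}-\frac{C\alpha e^\alpha t}N
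\ge\frac34\beta\nu-\frac{C\alpha e^\alpha t}N .
\]

Second, by~\eqref{eq:Z}, \eqref{eq:R} and the Cauchy-Schwarz inequality,
\[
\E[\xi R(X)]=2\beta\,\E[\chi ZD(X)R(X)]\ge-2\beta\sqrt{8\nu\rho^2}\ge-\frac14\beta\nu-32\beta\rho^2 .
\]

Third, consider the fluctuation
\[
\Psi=\sup_{B\in\mathcal C_b}\Big|\frac1N\sum_i\xi_iR(X_i)-\E[\xi R(X)]\Big| .
\]
We have $\xi R(X)=\ip{\xi X}{R_J}$, $\E[\xi^2\mid X]\le1$ and $|\xi|\le e^\alpha$. By duality of the nuclear and operator norms, \eqref{eq:design}, \eqref{eq:R} and Lemma~\ref{lem:bern},
\[
\E\Psi\le C\sqrt r\,\rho\Big(\sqrt{\frac{d\log d}N}+\frac{e^\alpha\sqrt{d_1d_2}\,\log d}N\Big)\le C\rho^2 .
\]
The last step uses $N\ge e^{2\alpha}d_1\log d$ and~\eqref{eq:rho}. Each function $\xi R(X)$ is bounded by $4\alpha e^\alpha$ and has second moment at most $8\rho^2$. By Lemma~\ref{lem:tal}, with probability at least $1-e^{-t}$,
\[
\Psi\le C\Big(\rho^2+\rho\sqrt{t/N}+\frac{\alpha e^\alpha t}N\Big)\le C\Big(\rho^2+\frac{\alpha e^\alpha t}N\Big).
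\]

Adding the three bounds gives $\mathcal E_J(B)-\mathcal E_J(\Ts)\ge\beta\nu/2-\zeta$ for all $B\in\mathcal C_b$. The lemma follows from $\nu\ge e^{-\alpha}q_J(D)$. \qed

\subsection{Proof of Lemma~\ref{lem:extend}}
Fix a user. Let $\theta$ and $f$ be her rows in $\bar A$ and $\bar B-\bar A$, and let $\E_j$, $\E_l$ denote uniform averages over items. The function $x\mapsto\E_j|x-\theta_j|$ is convex. It equals $\alpha$ at $x=\pm\alpha$, because $\theta$ has mean zero. Hence it is at most $\alpha$ on $[-\alpha,\alpha]$. By Markov's inequality, for every item $l$ the set
\[
\mathcal A_l=\{j:\ |\theta_l-\theta_j|\le\alpha+1\}
\]
contains at least $d_2/(\alpha+1)$ items. It follows that $|\mathcal A_l\cap J|\ge d_2/(4\alpha)$.

Let $f_\circ$ be the mean of $f$ over $J$. Average the inequality $(f_l-f_\circ)^2\le2(f_l-f_j)^2+2(f_j-f_\circ)^2$ over $j\in\mathcal A_l\cap J$. Since $\psi(\theta_l-\theta_j)\ge e^{-\alpha-1}/4$ on $\mathcal A_l$, we obtain
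\[
(f_l-f_\circ)^2\le C\alpha e^\alpha\,\E_j\big[\psi(\theta_l-\theta_j)(f_l-f_j)^2\big]+8\alpha\,\E_j\big[\one\{j\in J\}(f_j-f_\circ)^2\big].
\]
Because $|J|\ge d_2/2$, the last expectation is at most $\E_l\E_j[\one\{l,j\in J\}(f_l-f_j)^2]$. Because $f$ has mean zero, $\E_lf_l^2\le\E_l(f_l-f_\circ)^2$. Averaging over $l$ and over users, and applying~\eqref{eq:hell}, proves the lemma. \qed

\subsection{Concentration Bounds}\label{sec:conc}
\begin{lemma}[Matrix Bernstein inequality; Theorem 1.6 of~\cite{Tropp}]\label{lem:bern}
Let $W_1,\dots,W_N$ be independent copies of a $d_1\times d_2$ random matrix $W$ with mean zero. Suppose that $\op W\le M$ and $\max\{\op{\E WW^T},\op{\E W^TW}\}\le v$. Then, with probability at least $1-2de^{-t}$,
\[
\Big\|\frac1N\sum_iW_i\Big\|_{\mathrm{op}}\le\sqrt{\frac{2vt}N}+\frac{2Mt}{3N}.
\]
Consequently, the expectation of the left side is at most $C(\sqrt{v\log d/N}+M\log d/N)$.
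\end{lemma}

\begin{lemma}[Talagrand's inequality; see~\cite{Bousquet}]\label{lem:tal}
Consider $N$ independent and identically distributed observations, and a separable class of functions $g$ with $|g|\le M$ and $\E g^2\le v$. Let $\Psi$ be the supremum over the class of the absolute difference between the sample mean and the expectation. Then, with probability at least $1-e^{-t}$,
\[
\Psi\le2\E\Psi+C\big(\sqrt{vt/N}+Mt/N\big).
\]
\end{lemma}

\section{Discussion}
We have shown that strong preferences carry two separate costs in collaborative ranking: $e^{2\alpha}$ for each user and $e^\alpha$ for each parameter. Nuclear norm regularization, with the penalties allowed in~\cite{LN}, pays $e^{4\alpha}$ for each parameter.

Several questions remain open. Our estimator requires $r$ and $\alpha$ and uses exhaustive search, and we do not know whether its rate can be attained in polynomial time. Theorem~\ref{thm:nuc} does not cover penalties below $\lambda_0$. We have not tried to optimize the powers of $\alpha$. Finally, Theorems~\ref{thm:lower} and~\ref{thm:upper} need not match outside the range of Corollary~\ref{cor}. The main remaining cases are those with many more items than users, and those in which $r>e^\alpha$ and $n<e^{2\alpha}rd_1$ hold together.

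\end{document}
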